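\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{eurosym}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ric}{Ric}
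\DeclareMathOperator{\sgn}{sgn}
\newcommand{\comments}{\medskip\noindent{\bf Interpretation and comments. }}

\title{Dynamic Pareto and Stackelberg prices in a McKean-Vlasov model of distributed electricity generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the price of centralised electricity in the McKean-Vlasov model of A\"id, Basei and Pham, in which a consumer may replace purchases from a firm by intermittent solar generation. Those authors computed stationary versions of the Pareto and Stackelberg prices and left the two dynamic problems open. We solve both, under the parameter conditions that they impose on the social planner's problem. There is exactly one Pareto price process, and we give it explicitly. Outside one degenerate case it depends on the weather, and the welfare loss of weather-independent tariffs has an explicit positive lower bound. The known asymptotic Pareto price is the limit of the unique deterministic tariff that is efficient in mean at every date. Without price bounds, the Stackelberg problem has value $-\infty$ unless the initial solar capacity equals the demand. With any bounded price band it has a unique solution. This solution is deterministic and converges to the point of the band nearest to an explicit constant, which is strictly below the known asymptotic Stackelberg price whenever the latter is admissible. When the band contains this constant, the game leads to long-run over-investment in solar capacity if and only if the asymptotic Pareto share of solar energy is below an explicit threshold.
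\end{abstract}

\noindent{\bf JEL Classification}: L94, C73, C61, Q41, Q42.

\smallskip
\noindent{\bf MSC Classification}: 91A65, 93E20, 49N10, 49N80.

\smallskip
\noindent{\bf Key words}: distributed generation, McKean-Vlasov control, Stackelberg game, price cap, turnpike.

\section{Introduction}

This paper studies how the price of dispatchable electricity should evolve when consumers can invest in intermittent generation of their own. The price has two effects. It tells the consumer how much capacity to install, and it determines how she reacts when the weather moves her production away from its mean. The firm that serves the residual demand bears a cost from these movements. A comparison of stationary average capacities does not fully account for this cost, and it says nothing about the transition.

We work in the model of A\"id, Basei and Pham (2020) \cite{ABP}. They solve the control problems of a consumer, a firm and a social planner for an arbitrary price process independent of the weather, which we call a \emph{tariff}. They then ask for a Pareto price, under which the private decisions coincide with the planner's, and for a Stackelberg price, chosen by the firm as leader. Both questions are left unsolved in \cite[Sections 4.1 and 4.2]{ABP}. The main equilibrium results there concern two substitutes: a constant that equates the limits of the mean capacities, and a constant that minimises a static cost.

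Later work on renewable investment has turned to other models, such as the mean field models of Alasseur et al.\ (2023) \cite{ABBC}, Bichuch et al.\ (2025) \cite{BDL} and Campi and Wu (2026) \cite{CW}, where a public authority sets subsidies or fees. The theory of linear-quadratic Stackelberg games of Yong (2002) \cite{Yong02} has been extended to mean-field systems with random coefficients by Yang, Xiong and Wang (2026) \cite{YXW}, on a finite horizon and with uniformly positive control weights. Glizer and Turetsky (2024) \cite{GT} study a class of games with a small weight for the leader. In the present game the weight of the price is zero. To our knowledge, the two dynamic problems of \cite{ABP} have remained open. We solve them under condition \eqref{H} below, which is slightly weaker than the hypothesis of the Pareto theorem of \cite{ABP}.

Our first contribution, Theorem \ref{thP}, settles the Pareto problem. Among all adapted square-integrable prices there is exactly one Pareto price. It is a tariff only in a degenerate case, in which no solar capacity ever exists. In every other case the welfare loss of tariffs is bounded away from zero, and we give explicit upper and lower bounds on its infimum. Tariffs can still match the \emph{mean} capacities at every date. We find all those that do, and we recover the Pareto theorem of \cite{ABP}, in a simpler form, as the limit $t\to\infty$.

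Our second contribution is the solution of the Stackelberg problem, where the firm commits to a tariff at time zero. With a bounded price band, the equilibrium exists, is unique and deterministic, and converges to an explicit limit (Theorem \ref{thS}). No smallness of the discount rate is needed. Without bounds, there is no equilibrium unless the initial solar capacity equals the demand. If the initial capacity is below the demand and the only constraint is a large cap $M$, the equilibrium has a single switch and the firm's profit grows like $\sqrt M$ (Theorem \ref{thM}).

Our third contribution concerns over-investment. The static cost in \cite{ABP} leaves out what the fluctuations of solar production cost the firm, and so overstates the long-run solar capacity. With the calibration of \cite{ABP}, a large adjustment cost for the firm and a band that does not bind in the limit, this capacity is 3.4 GW instead of 25.7 GW. Above an explicit threshold for the Pareto share of solar energy, over-investment becomes under-investment (Corollary \ref{cor}).

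Several ideas come from earlier work. Ambec and Crampes (2012) \cite{AC} showed in a static model that an efficient energy mix requires prices contingent on the intermittent source; Theorem \ref{thP} is a dynamic and quantitative counterpart. Finding equilibrium prices from an auxiliary optimisation problem is the method of Lucas and Prescott (1971) \cite{LP}. The separation of means and fluctuations is standard, see Yong (2013) \cite{Yong13} and Basei and Pham (2019) \cite{BP}. An initial phase at the cap is familiar from capital taxation under commitment, see Chamley (1986) \cite{Ch}, and Straub and Werning (2020) \cite{SW} showed that in that setting the phase need not end. Our convergence proof uses the multiplier idea of absolute stability theory, as in Zames and Falb (1968) \cite{ZF}.

Section \ref{secM} recalls the model. Section \ref{secB} describes the optimal decisions for a given price, and Section \ref{secE} determines the equilibrium prices. Section \ref{secX} adds learning by doing and Section \ref{secC} concludes. The lemmas of Section \ref{secB} are proved in the Appendix.

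\section{The model and the two pricing problems}\label{secM}

Let $\F$ be a filtration satisfying the usual conditions and $(W,W^0)$ a two-dimensional $\F$-Brownian motion. The component $W$ represents the weather. Let $\Hh$ be the Hilbert space of real progressively measurable processes with finite norm for
\[
\ip{Y}{Y'}=\E\int_0^\infty e^{-\rho t}Y_tY'_t\,dt .
\]
We write $\Hh^0$ for the subspace of processes adapted to the filtration of $W^0$, and $\Hh^d$ for the deterministic ones. A \emph{price} is an element of $\Hh$ and a \emph{tariff} is an element of $\Hh^0$. We set $\tilde Y_t=Y_t-\E[Y_t]$.

The consumer's solar capacity $X$ and the firm's capacity $Q$ follow
\[
dX_t=b\alpha_t\,dt+\sigma X_t\,dW_t,\qquad dQ_t=\nu_t\,dt,\qquad (X_0,Q_0)=z_0=(x_0,q_0)\in\R^2,
\]
with controls $\alpha,\nu\in\Hh$. Given a price $P$, the costs of the consumer and of the firm in \cite{ABP} are
\begin{align*}
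J_1&=\E\int_0^\infty e^{-\rho t}\Big(c\alpha_t+\gamma\alpha_t^2+(1+\theta)P_t(D-X_t)+\eta\,{\rm Var}[X_t]\Big)dt,\\
J_2&=\E\int_0^\infty e^{-\rho t}\Big(h\nu_t^2+\lambda(D-X_t-Q_t)^2+\Big(\frac{\pi_0X_t+\pi_1Q_t}{D}-P_t\Big)(D-X_t)\Big)dt .
\end{align*}
The planner's cost is $J=J_1+J_2$. Here $D$ is the demand, $\theta$ measures the transmission cost and $\pi_0,\pi_1$ define the carbon tax. The constants $b,\sigma,\gamma,\eta,h,\lambda,D$ are positive and $c,\theta,\pi_0,\pi_1$ are nonnegative. We put
\[
g=\frac{\gamma}{b^2},\quad k=\frac{\rho c}{b},\quad \Theta=1+\theta,\quad
a=\lambda-\frac{\pi_0}{D},\quad m=\lambda-\frac{\pi_1}{2D},\quad
\delta=a-\frac{m^2}{\lambda},
\]
and we assume throughout that
\begin{equation}\label{H}
\rho>\sigma^2,\qquad a>0,\qquad \delta\ge0 .
\end{equation}
Since $\delta=(\pi_1-\pi_0)/D-\pi_1^2/(4\lambda D^2)$, the hypothesis used in \cite{ABP} for the planner and for the Pareto price is \eqref{H} with $\delta>0$. Condition \eqref{H} also covers $\pi_0=\pi_1=0$.

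Write $u=b\alpha$, $v=(u,\nu)$ and $Z=(X,Q)$. An integration by parts gives $\ip{c}{\alpha}=\ip kX-cx_0/b$. Dropping this last constant, we have
\[
J_1=C(u)+\Theta\ip{P}{D-X},\qquad J_2=F(v)-\ip{P}{D-X},
\]
where
\begin{gather*}
C(u)=g\|u\|^2+\eta\|\tilde X\|^2+\ip kX,\qquad F(v)=h\|\nu\|^2+\ip{\varphi(Z)}{1},\\
\varphi(x,q)=a(D-x)^2-2m(D-x)q+\lambda q^2+\pi_0(D-x).
\end{gather*}
The quadratic part of $\varphi$ has the matrix $\Phi=\left(\begin{smallmatrix}a&m\\ m&\lambda\end{smallmatrix}\right)$, which is positive semidefinite by \eqref{H}. The firm's marginal cost of serving the residual demand is
\[
\psi(x,q)=-\partial_x\varphi(x,q)=\pi_0+2a(D-x)-2mq .
\]

Each player's cost is continuous and uniformly convex in that player's control, so each problem has a unique solution. Let $\hat u(P)$ minimise $J_1$, let $\hat\nu(P)$ minimise $J_2$ given $\hat u(P)$, and let $v^*(P)$ minimise $J$. We write $\hat v=(\hat u,\hat\nu)$, and $\hat Z(P)$, $Z^*(P)$ for the corresponding states.

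\begin{Definition}
A price $P$ is a \emph{Pareto price} if $\hat Z(P)=Z^*(P)$. It is \emph{Pareto in mean} if $\E[\hat Z_t(P)]=\E[Z^*_t(P)]$ for all $t\ge0$. Its \emph{welfare loss} is
\[
\Rc(P)=J(\hat v(P);P)-J(v^*(P);P)\ge0 .
\]
\end{Definition}

Thus $P$ is a Pareto price if and only if $\Rc(P)=0$. The first open problem of \cite{ABP} is the existence and computation of a Pareto tariff.

\begin{Definition}
Let $I$ be a closed interval with endpoints $-\infty\le p_-<p_+\le\infty$, and let $\Jc(P)=J_2(\hat v(P);P)$. We denote by $V(I)$ the infimum of $\Jc$ over tariffs with values in $I$. A tariff that attains it is a \emph{Stackelberg price} for $I$.
\end{Definition}

The second open problem of \cite{ABP} is the case $I=\R$.

\section{Behaviour of the players for a given price}\label{secB}

\subsection{First-order conditions}

Let $\Ec_t=\exp(\sigma W_t-\sigma^2t/2)$. Then $X=x_0\Ec+\Sc u$ and $Q=q_0+\Tc\nu$, where
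\[
(\Sc u)_t=\Ec_t\int_0^t\Ec_{t'}^{-1}u_{t'}\,dt',\qquad (\Tc\nu)_t=\int_0^t\nu_{t'}\,dt' .
\]
It\^o's formula for $e^{-\rho t}(\Sc u)_t^2$ gives $\|\Sc u\|\le2\|u\|/(\rho-\sigma^2)$, and likewise $\|\Tc\nu\|\le2\|\nu\|/\rho$. Differentiating the costs, we obtain the equations
\begin{align}
2gu+\Sc^*\big(2\eta\tilde X+k-\Theta P\big)&=0,\label{focC}\\
2h\nu+\Tc^*\partial_q\varphi(Z)&=0,\label{focF}\\
2gu+\Sc^*\big(2\eta\tilde X+k-\theta P-\psi(Z)\big)&=0.\label{focS}
\end{align}
By convexity, $\hat v(P)$ is the unique solution of \eqref{focC}--\eqref{focF}, and $v^*(P)$ is the unique solution of \eqref{focF}--\eqref{focS}. Let $\Pi$ be the orthogonal projection of $\Hh$ onto the processes adapted to the filtration of $W$.

\begin{Lemma}\label{lemOp}
The adjoint $\Sc^*$ is injective. The projection $\Pi$ commutes with $\Sc$, $\Tc$ and $\E$. If $P$ is a tariff and $p_t=\E[P_t]$, then $\Pi P=p$, $\Pi\hat v(P)=\hat v(p)$ and $\Pi v^*(P)=v^*(p)$.
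\end{Lemma}

\subsection{The cost of intermittency}

Let $K$ and $L_{22}$ be the positive roots of
\[
K^2/g+(\rho-\sigma^2)K=\eta,\qquad L_{22}^2/h+\rho L_{22}=\lambda,
\]
and set
\begin{equation}\label{defL}
\kappa=\frac Kg,\qquad L_{12}=\frac{m}{\rho+\kappa+L_{22}/h},\qquad L=\frac{a-L_{12}^2/h}{\rho+2\kappa-\sigma^2}.
\end{equation}
For $w>0$, let $N_w=\diag(g,wh)$ and consider the Riccati equation
\begin{equation}\label{ric}
\KK_wN_w^{-1}\KK_w+\rho\KK_w=w\Phi+\diag(\eta+\sigma^2K_w,0),\qquad K_w:=\KK_w^{11}.
\end{equation}
The constants $K$ and $K_1$ are denoted by $K$ and $K^{11}$ in \cite{ABP}.

A \emph{path} is an absolutely continuous deterministic function whose derivative, and hence the function itself, has components in $\Hh^d$. For a path $z=(x,q)$ we put $\bar F(z)=h\|\dot q\|^2+\ip{\varphi(z)}1$.

\begin{Lemma}\label{lemSq}
Equation \eqref{ric} has a unique symmetric positive definite solution. For every $v\in\Hh^2$, with $z=(x,q)=\E[Z]$,
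\begin{align}
C(u)&=g\|\dot x\|^2+\sigma^2K\|x\|^2+\ip kx+g\|\tilde u+\kappa\tilde X\|^2,\label{sqC}\\
C(u)+wF(v)&=g\|\dot x\|^2+\sigma^2K_w\|x\|^2+\ip kx+w\bar F(z)
+\big\|N_w^{1/2}(\tilde v+N_w^{-1}\KK_w\tilde Z)\big\|^2.\label{sqS}
\end{align}
If $\tilde u=-\kappa\tilde X$, then also
\begin{equation}\label{sqF}
F(v)=\bar F(z)+\sigma^2L\|x\|^2+h^{-1}\|h\tilde\nu+L_{12}\tilde X+L_{22}\tilde Q\|^2 .
\end{equation}
For each of these identities and each path $z$ starting at $z_0$, there is a control in $\Hh^2$ with mean path $z$ for which the identity applies and its last term vanishes.
\end{Lemma}

\begin{Lemma}\label{lemK}
We have $K<K_1<K+L$ and $K<K_\Theta\le K+\Theta(K_1-K)$. The last inequality is strict if $\theta>0$.
\end{Lemma}

From now on we write
\[
s=\sigma^2K,\qquad \Delta=K+L-K_1>0 .
\]

\comments A mean capacity $x$ creates fluctuations. Under a deterministic tariff they cost the consumer $\sigma^2Kx^2$ and the firm $\sigma^2Lx^2$. A planner who coordinates the two reactions pays $\sigma^2K_1x^2$. The difference $\sigma^2\Delta x^2$ is the cost of the lack of coordination.

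\subsection{Mean capacities}

Let $\Lc\xi=-\ddot\xi+\rho\dot\xi$ and $\Ac=g\Lc+s$. Equations involving $\Lc$ are understood almost everywhere, for paths with second derivative in $\Hh^d$. For such a path $\xi$ and any path $\zeta$,
\begin{equation}\label{ibp}
\ip{\Lc\xi}{\zeta}=\ip{\dot\xi}{\dot\zeta}+\dot\xi_0\zeta_0 .
\end{equation}
For positive definite matrices $N$ and $R$, the matrix
\[
\Ric_N(R)=N^{1/2}\Big[\big(\tfrac{\rho^2}{4}{\rm Id}+N^{-1/2}RN^{-1/2}\big)^{1/2}-\tfrac\rho2{\rm Id}\Big]N^{1/2}
\]
is positive definite and solves $\Lambda N^{-1}\Lambda+\rho\Lambda=R$.

\begin{Lemma}\label{lemODE}
Let $n,r>0$ and $\ell\in\R$.

{\rm(i)} Let $f\in\Hh^d$ and let $\beta>0$ solve $\beta(\beta+\rho)=r/n$. For given $\xi_0$, the equation $n\Lc\xi+r\xi=f$ has a unique solution, and
\begin{equation}\label{green}
\dot\xi_t=-\beta\xi_t+\frac1n\int_0^\infty e^{-(\rho+\beta)t'}f_{t+t'}\,dt' .
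\end{equation}
If $f$ is bounded, then $\xi,\dot\xi,\ddot\xi$ are bounded by a constant times $|\xi_0|+\sup|f|$. If $f_t\to0$ or $\int_0^\infty f_t^2dt<\infty$, then $\xi_t\to0$ and $\dot\xi_t\to0$.

{\rm(ii)} Among paths $z=(x,q)$ with a given initial point $z_0$, the functional
\begin{equation}\label{fun}
n\|\dot x\|^2+r\|x\|^2+\ip\ell x+\bar F(z)
\end{equation}
has a unique minimiser $z[n,r,\ell]$. It is the unique solution of
\begin{equation}\label{euler}
2n\Lc x+2rx+\ell=\psi(z),\qquad h\Lc q+\lambda q=m(D-x).
\end{equation}
With $N=\diag(n,h)$ and $\Lambda=\Ric_N(\Phi+\diag(r,0))$, it is given by
\begin{equation}\label{path}
z_t=\bar z+e^{-N^{-1}\Lambda t}(z_0-\bar z),\qquad
\bar x=\frac{\pi_0+2\delta D-\ell}{2(r+\delta)},\qquad \bar q=\frac m\lambda(D-\bar x),
\end{equation}
and it converges exponentially to $\bar z=(\bar x,\bar q)$.
\end{Lemma}

Let now $p\in\Hh^d$. Then $\ip pX=\ip px$, so each player cancels the relevant square in Lemma \ref{lemSq} and optimises over the mean path. Hence $\hat z(p)=\E[\hat Z(p)]$ is the solution of
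\begin{equation}\label{meanC}
2\Ac x+k=\Theta p,\qquad h\Lc q+\lambda q=m(D-x),
\end{equation}
starting at $z_0$. The planner's mean path $z^*(p)$ minimises
\[
j_p(z)=g\|\dot x\|^2+\sigma^2K_1\|x\|^2+\ip kx+\theta\ip{p}{D-x}+\bar F(z),
\]
and so it is the solution of
\begin{equation}\label{meanS}
2g\Lc x+2\sigma^2K_1x+k-\theta p=\psi(z),\qquad h\Lc q+\lambda q=m(D-x).
\end{equation}
Lemma \ref{lemSq} also gives
\begin{align}
\Rc(p)&=j_p(\hat z)-j_p(z^*)+\sigma^2\Delta\|\hat x\|^2,\label{lossdet}\\
\Jc(p)&=\ip{p}{\hat x-D}+\sigma^2L\|\hat x\|^2+\bar F(\hat z).\label{Jdet}
\end{align}

\section{Equilibrium prices}\label{secE}

\subsection{Dynamic Pareto efficiency}

We use two paths of the form \eqref{path}, both starting at $z_0$:
\[
z^R=z\Big[\frac g\Theta,\frac{\sigma^2K_\Theta}{\Theta},\frac k\Theta\Big],\qquad
z^\circ=(x^\circ,q^\circ)=z\Big[\frac g\Theta,\frac s\Theta+\sigma^2(K_1-K),\frac k\Theta\Big].
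\]

\begin{Theorem}\label{thP}
Let \eqref{H} hold.

{\rm(i)} There is exactly one Pareto price in $\Hh$. It is $P^R_t=\psi(Z^R_t)$, where $Z^R$ is the state under the feedback control
\[
v_t=\dot z^R_t-N_\Theta^{-1}\KK_\Theta(Z_t-z^R_t).
\]

{\rm(ii)} A tariff $P$ is Pareto in mean if and only if, for almost every $t$,
\[
\E[P_t]=p^\circ_t:=\psi(z^\circ_t)-2\sigma^2(K_1-K)x^\circ_t .
\]
As $t\to\infty$, $x^\circ_t$ and $p^\circ_t$ converge exponentially to
\begin{equation}\label{xo}
\bar x^\circ=\frac{\Theta(\pi_0+2\delta D)-k}{2\big(s+\Theta\delta+\Theta\sigma^2(K_1-K)\big)},\qquad
\bar p^\circ=\frac{2s\bar x^\circ+k}{\Theta}.
\end{equation}

{\rm(iii)} The welfare loss of tariffs satisfies
\begin{equation}\label{loss}
\frac{K_1}{K_1+\Theta^2\Delta}\,\sigma^2\Delta\|x^\circ\|^2\;\le\;\inf_{P\in\Hh^0}\Rc(P)\;\le\;\Rc(p^\circ)=\sigma^2\Delta\|x^\circ\|^2 .
\end{equation}

{\rm(iv)} A Pareto tariff exists if and only if
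\begin{equation}\label{degen}
x_0=0,\qquad m(\lambda q_0-mD)=0,\qquad k=\Theta(\pi_0+2\delta D).
\end{equation}
It is then the constant $k/\Theta$, and $\hat X\equiv0$. If \eqref{degen} fails, the lower bound in \eqref{loss} is positive.
\end{Theorem}

\begin{proof}
(i) The state determines the control. Hence $P$ is a Pareto price if and only if a single control $v$ satisfies \eqref{focC}, \eqref{focF} and \eqref{focS}. The difference of \eqref{focS} and \eqref{focC} is $\Sc^*(P-\psi(Z))=0$, which means $P=\psi(Z)$ by Lemma \ref{lemOp}. The three equations are therefore equivalent to $P=\psi(Z)$ together with
\[
2gu+\Sc^*\big(2\eta\tilde X+k-\Theta\psi(Z)\big)=0,\qquad 2h\nu+\Tc^*\partial_q\varphi(Z)=0 .
\]
These are the first-order conditions of the uniformly convex functional $C+\Theta F$. By \eqref{sqS} with $w=\Theta$ and Lemma \ref{lemODE}(ii), its unique minimiser is the stated feedback.

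(ii) By Lemma \ref{lemOp}, the mean paths depend only on $p=\E[P]$. They coincide if and only if a single path $z$ solves both \eqref{meanC} and \eqref{meanS}. The difference of the two equations for $x$ is $p=\psi(z)-2\sigma^2(K_1-K)x$. With this value of $p$, \eqref{meanC} becomes the system \eqref{euler} that defines $z^\circ$. The limits follow from \eqref{path} and \eqref{meanC}.

(iii) The value of $\Rc(p^\circ)$ follows from \eqref{lossdet} and (ii). For a tariff $P$, the loss $\Rc(P)$ is the quadratic part of $C+F$ evaluated at $\hat v(P)-v^*(P)$. Since $\Pi$ commutes with $\Sc$, $\Tc$ and $\E$, applying $\Pi$ does not increase this nonnegative form. Thus $\Rc(P)\ge\Rc(\E[P])$, and it is enough to consider $p\in\Hh^d$.

For paths $e=(e^1,e^2)$ and $\zeta=(\zeta^1,\zeta^2)$ vanishing at $0$, define
\begin{align*}
\mathfrak a(e,\zeta)&=g\ip{\dot e^1}{\dot\zeta^1}+\sigma^2K\ip{e^1}{\zeta^1},\\
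\mathfrak b(e,\zeta)&=g\ip{\dot e^1}{\dot\zeta^1}+\sigma^2K_1\ip{e^1}{\zeta^1}+h\ip{\dot e^2}{\dot\zeta^2}+\ip{e}{\Phi\zeta}.
\end{align*}
Lemma \ref{lemK} gives $\mathfrak a(e,e)\le\mathfrak b(e,e)$. Take $e=\hat z(p)-z^\circ$ and $e^*=z^*(p)-z^\circ$. By \eqref{meanC} and \eqref{meanS},
\[
2\mathfrak a(e,e)=\Theta\ip{p-p^\circ}{e^1},\qquad 2\mathfrak b(e^*,e)=\theta\ip{p-p^\circ}{e^1}.
\]
Therefore $\mathfrak b(e-e^*,e)=\mathfrak b(e,e)-\frac\theta\Theta\mathfrak a(e,e)\ge\mathfrak b(e,e)/\Theta$. The Cauchy-Schwarz inequality for $\mathfrak b$ yields
\[
j_p(\hat z)-j_p(z^*)=\mathfrak b(e-e^*,e-e^*)\ge\frac{\mathfrak b(e,e)}{\Theta^2}\ge\frac{\sigma^2K_1}{\Theta^2}\|\hat x-x^\circ\|^2 .
\]
By \eqref{lossdet}, $\Rc(p)\ge\sigma^2\big(K_1\Theta^{-2}\|\hat x-x^\circ\|^2+\Delta\|\hat x\|^2\big)$. The minimum of the right side over $\hat x\in\Hh^d$ is the lower bound in \eqref{loss}.

(iv) By (iii), a Pareto tariff exists if and only if $x^\circ\equiv0$, and otherwise the lower bound is positive. By \eqref{euler}, $x^\circ\equiv0$ if and only if $x_0=0$ and $\psi(0,q_t)\equiv k/\Theta$, where $h\Lc q+\lambda q=mD$. For some $\beta>0$ we have $q_t=mD/\lambda+e^{-\beta t}(q_0-mD/\lambda)$, so that
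\[
\psi(0,q_t)=\pi_0+2\delta D-2m(q_0-mD/\lambda)e^{-\beta t}.
\]
This gives \eqref{degen}. In that case $p^\circ=k/\Theta$ is a Pareto price, and it is the only one by (i). The control $u=0$ solves \eqref{focC}, so $\hat X\equiv0$.
\end{proof}

\comments The Pareto price is the firm's marginal cost along the optimum of a fictitious planner who gives weight $1+\theta$ to the firm. It rises when solar production falls. Neither $P^R$ nor $p^\circ$ is constrained to be positive.

Substituting the values of $\delta$, $k$ and $s$ shows that $\bar p^\circ$ and $\bar x^\circ$ are the asymptotic Pareto price and capacity of \cite[Section 4.1]{ABP}. There, admissibility means that the limiting price and centralised capacity are positive and that $0<\bar x^\circ<D$. It is characterised by two alternative systems of four inequalities, according to the sign of the denominator in \eqref{xo}. By Lemma \ref{lemK} this denominator is always positive. The second system is therefore never satisfied, and admissibility reduces to $m>0$ and $0<\bar x^\circ<D$. These conditions exclude \eqref{degen}. Thus, whenever the asymptotic Pareto price is admissible, no exact Pareto tariff exists.

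Under $P^R$ the mean solar capacity tends to $(\Theta(\pi_0+2\delta D)-k)/(2\sigma^2K_\Theta+2\Theta\delta)$. If $\bar x^\circ>0$, Lemma \ref{lemK} shows that this limit equals $\bar x^\circ$ for $\theta=0$ and is strictly larger for $\theta>0$.

\subsection{Dynamic Stackelberg equilibrium}

Define the \emph{target price}
\begin{equation}\label{target}
\check p(x,q)=\frac12\Big(\frac{2sD+k}{\Theta}+\psi(x,q)-2\sigma^2Lx\Big).
\end{equation}
When $p=\check p(z)$, the system \eqref{meanC} is \eqref{euler} with
\begin{equation}\label{Scoef}
n=\frac{2g}{\Theta},\qquad r=\frac{2s}{\Theta}+\sigma^2L,\qquad \ell=\frac{k-2sD}{\Theta}.
\end{equation}
We say that $p\in\Hh^d$ is \emph{singular from time $T$} if $p_t=\check p(\hat z_t(p))$ for $t\ge T$. In that case $\hat z_{T+\cdot}$ is the explicit path \eqref{path} with coefficients \eqref{Scoef}, started at $\hat z_T$. Then $\hat x_t$ and $p_t$ converge exponentially to
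\begin{equation}\label{xS}
\bar x^S=\frac{\Theta(\pi_0+2\delta D)-k+2sD}{2(2s+\Theta\delta+\Theta\sigma^2L)},\qquad
\bar p^S=\frac{2s\bar x^S+k}{\Theta}.
\end{equation}

\begin{Proposition}\label{propS}
Let \eqref{H} hold. For any $I$ there is at most one Stackelberg price, and it is deterministic. Let $p\in\Hh^d$ take values in $I$, let $z=\hat z(p)$, and let $G$ solve
\begin{equation}\label{G}
\Ac G=\Theta\big(p-\check p(z)\big),\qquad G_0=x_0-D .
\end{equation}
Then $p$ is the Stackelberg price if and only if
\begin{equation}\label{vi}
p=p_+\ \text{ a.e. on }\{G<0\},\qquad p=p_-\ \text{ a.e. on }\{G>0\}.
\end{equation}
If an endpoint is infinite, this means that the corresponding set is empty. Moreover, $p=\check p(z)$ a.e.\ on $\{G=0\}$.
\end{Proposition}

\begin{proof}
Let $P$ be a tariff with values in $I$. Then $p=\E[P]$ also takes values in $I$. Put $U=\hat u(P)-\hat u(p)$. By Lemma \ref{lemOp} and Jensen's inequality, $F(\hat v(P))\ge F(\hat v(p))$. By orthogonality,
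\[
\ip{P}{\hat X(P)-D}=\ip{p}{\hat X(p)-D}+\ip{P-p}{\Sc U}.
\]
Equation \eqref{focC} gives $\Theta\ip{P-p}{\Sc U}=2g\|U\|^2+2\eta\|\Sc U-\E[\Sc U]\|^2$. If $U=0$, it gives $\Sc^*(P-p)=0$, and so $P=p$. Hence $\Jc(P)>\Jc(p)$ unless $P=p$.

Now let $p,d\in\Hh^d$, $z=(x,q)=\hat z(p)$ and $e=\hat z(p+d)-z$. Then $e_0=0$ and $2\Ac e^1=\Theta d$. We expand \eqref{Jdet}. The term of first order in $e^2$ vanishes by the equation for $q$, and we obtain
\begin{align*}
\Jc(p+d)-\Jc(p)={}&\ip{d}{x-D}+\ip{p+2\sigma^2Lx-\psi(z)}{e^1}\\
&+\ip{d}{e^1}+\sigma^2L\|e^1\|^2+h\|\dot e^2\|^2+\ip{e}{\Phi e}.
\end{align*}
The second line is positive for $d\ne0$, since $L>0$ and $\Theta\ip d{e^1}=2g\|\dot e^1\|^2+2s\|e^1\|^2$. The function $\Gamma=G-(x-D)$ vanishes at $0$. By \eqref{meanC}, \eqref{target} and \eqref{G}, it satisfies $2\Ac\Gamma=\Theta(p+2\sigma^2Lx-\psi(z))$. By \eqref{ibp}, $\ip{\Ac\Gamma}{e^1}=\ip{\Gamma}{\Ac e^1}$, so the first line equals $\ip{d}{x-D}+\ip{\Gamma}{d}=\ip Gd$.

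Thus $\Jc$ is strictly convex on $\Hh^d$, with gradient $G$. It follows that $p$ is optimal if and only if $\ip{G}{p'-p}\ge0$ for every $I$-valued $p'\in\Hh^d$, which is \eqref{vi}. Finally, $\dot G=\ddot G=0$ a.e.\ on $\{G=0\}$, and \eqref{G} gives the last assertion.
\end{proof}

We always take the version of the Stackelberg price for which the three equalities of Proposition \ref{propS} hold everywhere on their respective sets.

\begin{Theorem}\label{thS}
Let \eqref{H} hold and let $I=[p_-,p_+]$ be bounded. For every $z_0$ there is a unique Stackelberg price $p$, and it is deterministic. If $x_0<D$, it equals $p_+$ on an initial interval. Let $\bar p$ be the point of $I$ nearest to $\bar p^S$. Then, as $t\to\infty$,
\[
p_t\to\bar p,\qquad \E[\hat X_t]\to\bar x:=\frac{\Theta\bar p-k}{2s},\qquad \E[\hat Q_t]\to\bar q:=\frac m\lambda(D-\bar x).
\]
If $p_-<\bar p^S<p_+$, then $p$ is singular from some finite time. If $\bar p^S\notin I$, then $p_t=\bar p$ for all large $t$.
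\end{Theorem}

\begin{proof}
The $I$-valued elements of $\Hh^d$ form a bounded closed convex set, on which the continuous convex functional $\Jc$ attains its minimum. Proposition \ref{propS} and its proof give existence and uniqueness among tariffs. If $x_0<D$, then $G<0$ near $0$, and so $p=p_+$ there. By Lemma \ref{lemODE}(i), the functions $x$, $q$, $G$ and their first two derivatives are bounded.

\emph{Step 1: centring.} The function
\[
y\mapsto y-\check p\Big(\frac{\Theta y-k}{2s},\frac m\lambda\Big(D-\frac{\Theta y-k}{2s}\Big)\Big)
\]
is affine with slope $1+\Theta(\delta+\sigma^2L)/(2s)>0$, and it vanishes at $\bar p^S$. Hence $\bar G:=\Theta(\bar p-\check p(\bar x,\bar q))/s$ has the sign of $\bar p-\bar p^S$. It follows that $(p_t-\bar p)\bar G\ge0$, while $(p_t-\bar p)G_t\le0$ by \eqref{vi}. Put
\[
\mathsf p=p-\bar p,\quad \mathsf x=x-\bar x,\quad \mathsf q=q-\bar q,\quad \mathsf G=G-\bar G,\quad \mathsf w=\mathsf q+\frac m\lambda\mathsf x .
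\]
Then $\mathsf p\,\mathsf G\le0$, and \eqref{meanC} and \eqref{G} become
\begin{equation}\label{centred}
2\Ac\mathsf x=\Theta\mathsf p,\qquad h\Lc\mathsf q=-\lambda\mathsf w,\qquad
\Theta^{-1}\Ac\mathsf G=\mathsf p+(\delta+\sigma^2L)\mathsf x+m\mathsf w .
\end{equation}
We multiply the last equation by $\mathsf p$ and integrate over $[0,T]$ \emph{without discounting}. Below, $c_1,c_2,\dots$ are constants independent of $T$.

\emph{Step 2: the left side is bounded above.} Let $p_c$ be the midpoint of $I$ and $d_I$ its half-length. We have $p=p_c-d_I\sgn G$ on $\{G\neq0\}$, and $\dot G=\ddot G=0$ a.e.\ on $\{G=0\}$. Thus, almost everywhere,
\[
\mathsf p\,\dot G=\frac{d}{dt}\big((p_c-\bar p)G-d_I|G|\big),\qquad
-\mathsf p\,\ddot G=-(p_c-\bar p)\ddot G+d_I\sgn(G)\ddot G .
\]
An integration by parts gives $\int_0^T\tanh(jG)\ddot G\,dt\le2\sup|\dot G|$ for all $j>0$. Letting $j\to\infty$, the same bound holds with $\sgn(G)$. Since $G$ and $\dot G$ are bounded and $\mathsf p\,\mathsf G\le0$, we conclude that $\int_0^T\mathsf p\,\Ac\mathsf G\,dt\le c_1$.

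\emph{Step 3: the cross terms are bounded below.} For $\xi\in\{\mathsf x,\mathsf q,\mathsf w\}$,
\begin{equation}\label{pos}
\int_0^T\xi\,\Lc\xi\,dt=\Big[\frac\rho2\xi^2-\xi\dot\xi\Big]_0^T+\int_0^T\dot\xi^2dt\ge-c_2 .
\end{equation}
Using \eqref{centred} and $m\mathsf x=\lambda(\mathsf w-\mathsf q)$, we find
\[
\frac\Theta2\,\mathsf p\,\mathsf x=\mathsf x\,\Ac\mathsf x,\qquad
\frac\Theta2\,m\,\mathsf p\,\mathsf w=\lambda\,\mathsf w\,\Ac(\mathsf w-\mathsf q)
=\lambda\,\mathsf w\,\Ac\mathsf w+\frac{g\lambda^2}{h}\mathsf w^2+sh\,\mathsf q\,\Lc\mathsf q .
\]
By \eqref{pos}, the integrals of both expressions over $[0,T]$ are bounded below. As $\delta+\sigma^2L>0$, Step 2 and \eqref{centred} give $\int_0^\infty\mathsf p^2dt<\infty$. We apply Lemma \ref{lemODE}(i) to $\mathsf x$, then to $\mathsf q$, and then, by linearity, to $\mathsf G$. This shows that $\mathsf x$, $\mathsf q$, $\mathsf G$ and $\dot G$ tend to $0$.

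\emph{Step 4: the price.} If $\bar p^S\notin I$, then $\bar G\ne0$. So $G$ eventually has the sign of $\bar G$, and $p_t=\bar p$ by \eqref{vi}.

Let $\bar p^S\in I$. Then $G\to0$ and $\check p(z_t)\to\bar p^S$. Suppose that $\bar p^S>p_-$. There are $t_0$ and $\varepsilon>0$ such that, on the open set $\{t>t_0:G_t>0\}$,
\[
g\ddot G=g\rho\dot G+sG+\Theta\big(\check p(z)-p_-\big)\ge\varepsilon .
\]
No component of this set is unbounded, since $G$ is bounded. No component has $G=0$ at both ends, since $G$ is convex and positive on it. The only possible component is thus a bounded interval starting at $t_0$, and $G\le0$ eventually. In the same way, $G\ge0$ eventually if $\bar p^S<p_+$.

If $p_-<\bar p^S<p_+$, it follows that $G$ vanishes from some time on, and $p$ is singular from that time. If $\bar p^S$ is an endpoint of $I$, then $p_t\in\{\bar p^S,\check p(z_t)\}$ for large $t$. In both cases $p_t\to\bar p^S$.
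\end{proof}

The asymptotic Stackelberg capacity and price of \cite[Section 4.2]{ABP} are, in our notation,
\[
x^{Sta}=\frac{\Theta(\pi_0+2\delta D)-k+2sD}{2(2s+\Theta\delta)},\qquad \bar P^{Sta}=\frac{2sx^{Sta}+k}{\Theta}.
\]
These are the formulas \eqref{xS} with $L$ replaced by $0$. Admissibility in \cite{ABP} requires $x^{Sta}>0$.

\begin{Corollary}\label{cor}
Let \eqref{H} hold and let $I$ be bounded and contain $\bar p^S$, so that the equilibrium price and mean solar capacity tend to $\bar p^S$ and $\bar x^S$. If $x^{Sta}>0$, then $0<\bar x^S<x^{Sta}$ and $\bar p^S<\bar P^{Sta}$. In all cases, $\bar x^S-\bar x^\circ$ and $\bar p^S-\bar p^\circ$ have the sign of
\begin{equation}\label{thr}
\frac{K}{K+\Theta\Delta}-\frac{\bar x^\circ}{D}.
\end{equation}
\end{Corollary}

\begin{proof}
The first claim follows from $L>0$. For the second, \eqref{xo} and \eqref{xS} give
\[
(2s+\Theta\delta+\Theta\sigma^2L)(\bar x^S-\bar x^\circ)=\sigma^2\big(KD-(K+\Theta\Delta)\bar x^\circ\big).\qedhere
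\]
\end{proof}

\comments The target price is the classical monopoly price for a linear demand. It is the average of two terms. One is the price $(2sD+k)/\Theta$ at which the long-run residual demand vanishes. The other is the marginal cost $\psi-2\sigma^2Lx$, which includes the firm's saving on fluctuations when it displaces solar capacity. The firm gains a margin by raising its price, and it reduces fluctuations by lowering it. Since $\Delta>0$, the threshold in \eqref{thr} is below one. For larger Pareto shares the second motive prevails, and the consumer under-invests.

\medskip\noindent{\bf Numerical illustration.} We take the values of \cite{ABP}, in euros, MW and years: $\rho=0.1$, $\sigma=0.3$, $b=0.15$, $c=3\cdot10^6$, $\gamma=1$, $\theta=2$, $\eta=87\,600$, $\lambda=876\,000$, $D=50\,000$, $\pi_0=0$ and $\pi_1=876\,000$, that is 100 \euro/MWh. No value of $h$ is given there. We use the limit $h\to\infty$, which reproduces the Pareto figures of \cite{ABP}. By \eqref{defL} and the off-diagonal entry of \eqref{ric}, $|L_{12}|$ and $|\KK_1^{12}|$ are at most $|m|/\rho$. In the limit we therefore have $K_1^2/g+(\rho-\sigma^2)K_1=\eta+a$ and $L=a/(\rho+2\kappa-\sigma^2)$. This gives $K\approx1973$, $K_1\approx6544$, $L\approx9866$ and the following long-run values.
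\begin{center}
\begin{tabular}{lcc}
\hline
 & solar capacity (GW) & price (\euro/MWh)\\
\hline
Pareto in mean & 1.1 & 91\\
Dynamic Stackelberg, with $\bar p^S\in I$ & 3.4 & 122\\
Asymptotic Stackelberg, as reported in \cite{ABP} & 25.7 & 424\\
\hline
\end{tabular}
\end{center}
The threshold share in \eqref{thr} is about $11\%$. It is exceeded when $\pi_1$ is raised to 400 \euro/MWh, for which $\bar x^\circ\approx5.9$ GW and $\bar x^S\approx5.7$ GW.

\subsection{The role of the price cap}

\begin{Theorem}\label{thM}
Let \eqref{H} hold and put $y_0=D-x_0$.

{\rm(i)} If $y_0\ne0$, then $V(\R)=-\infty$. If $y_0=0$, there is a unique Stackelberg price for $I=\R$, and it is singular from time $0$.

{\rm(ii)} Let $y_0>0$. For all sufficiently large $M$ there is a unique Stackelberg price for $I=(-\infty,M]$. It equals $M$ on an interval $[0,\tau_M)$ and is singular from time $\tau_M$. As $M\to\infty$,
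\[
\tau_M\sim\sqrt{\frac{2gy_0}{\Theta M}},\qquad \E[\hat X_{\tau_M}]\to\frac{x_0+D}{2}.
\]

{\rm(iii)} Let $y_0>0$. For a fixed lower endpoint $p_-\in[-\infty,\infty)$ and $p_+=M\to\infty$,
\[
V(I)=-\frac23\,y_0^{3/2}\sqrt{\frac{2gM}{\Theta}}+O(1).
\]
\end{Theorem}

\begin{proof}
\emph{Step 1: a price spike.} Let $p=p^0+H\mathbf 1_{[0,\tau)}$, where $\tau\le1$ and where $\sup|p^0|$ and $|H|\tau^2$ stay bounded. We claim that
\begin{equation}\label{spike}
\Jc(p)=-y_0H\tau+\frac{\Theta H^2\tau^3}{6g}+O(1).
\end{equation}
Put $H'=\Theta H/(2g)$. By \eqref{green}, $\dot x_t+\beta x_t=H'(\tau-t)^++O(1)$, uniformly in $t$. The integral of $|H'|(\tau-t)^+$ is bounded. Hence $x$, $q$ and $\dot q$ are uniformly bounded, and $\dot x_t=H'(\tau-t)^++O(1)$. In particular $\dot x_0=H'\tau+O(1)$ and $\|\dot x\|^2=H'^2\tau^3/3+O(1)$. By \eqref{Jdet}, \eqref{meanC} and \eqref{ibp},
\[
\Jc(p)=\frac{2g}{\Theta}\ip{\Lc x}{x-D}+O(1)=\frac{2g}{\Theta}\big(\|\dot x\|^2-y_0\dot x_0\big)+O(1),
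\]
which proves \eqref{spike}. If $y_0H>0$, the explicit part of \eqref{spike} is minimal over $\tau>0$ at $\tau=\sqrt{2gy_0/(\Theta H)}$. Its value there is $-\frac23|y_0|^{3/2}\sqrt{2g|H|/\Theta}$. Letting $|H|\to\infty$ proves the first part of (i). Taking $H=M$ and $p^0=\max(p_-,0)\mathbf 1_{[\tau,\infty)}$ proves the upper bound in (iii).

If $y_0=0$, the price that is singular from time $0$ has $G\equiv0$. Proposition \ref{propS} then gives the second part of (i).

\emph{Step 2: construction of the equilibrium in {\rm(ii)}.} Let $\mathcal C$ be the set of continuous functions $G:\R_+\to[-y_0,0]$ that vanish on $[1,\infty)$, with the uniform norm. For $G\in\mathcal C$, let $(\xi,q)$ start at $(x_0+y_0/2,q_0)$ and solve
\begin{equation}\label{aux}
2\Ac\xi+k=\Theta\,\check p(\xi+G/2,q),\qquad h\Lc q+\lambda q=m(D-\xi-G/2).
\end{equation}
This is the Euler system of the functional \eqref{fun}, with coefficients \eqref{Scoef}, plus the linear term $\ip{G}{(a+\sigma^2L)\xi+mq}$. By uniform convexity it has a unique solution, and $G\mapsto(\dot\xi,\dot q)\in(\Hh^d)^2$ is affine, continuous and bounded on $\mathcal C$. The same is then true of $G\mapsto(\xi,q)$ for the uniform norm on $[0,1]$. After time $1$ the solution has the form \eqref{path}. Therefore $p^G:=\check p(\xi+G/2,q)$ satisfies $\sup_t|p^G_t|\le c_0$, where $c_0$ depends on neither $G$ nor $M$.

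With $\beta(\beta+\rho)=s/g$, define
\[
\chi(t)=\frac{e^{\beta t}-e^{-(\rho+\beta)t}}{g(\rho+2\beta)} .
\]
This function is increasing, with $\chi(0)=0$ and $\dot\chi(0)=1/g$. Take $M\ge2c_0$ so large that $\Theta M\int_0^1\chi\ge2y_0$. Then $f=\Theta(M-p^G)\ge\Theta M/2$, and there is a unique $\tau\in(0,1]$ such that
\begin{equation}\label{tau}
\int_0^\tau\chi(t')f_{t'}\,dt'=y_0 .
\end{equation}
Set $\Psi(G)_t=-\int_t^\tau\chi(t'-t)f_{t'}\,dt'$ for $t\le\tau$, and $\Psi(G)_t=0$ for $t>\tau$. Since $\chi$ is increasing, $\Psi(G)\in\mathcal C$. By differentiation, $\Psi(G)$ is of class $C^1$ and satisfies
\[
\Ac\Psi(G)=f\mathbf 1_{[0,\tau)},\qquad \Psi(G)_0=-y_0 .
\]
The map $\Psi$ is continuous, because $f$ and $\tau$ depend continuously on $G$. For fixed $M$, its images have a common Lipschitz constant. By Schauder's theorem, $\Psi$ has a fixed point $G$.

Let $p=M$ on $[0,\tau)$ and $p=p^G$ on $[\tau,\infty)$, and let $x=\xi+G/2$. Then $x$ starts at $x_0$ and \eqref{G} holds with $z=(x,q)$. Adding \eqref{G} to the first equation of \eqref{aux} gives \eqref{meanC}, so $z=\hat z(p)$. We also have $p\le M$, $G\le0$ and $\{G<0\}=[0,\tau)$. By Proposition \ref{propS}, $p$ is the Stackelberg price, and we set $\tau_M=\tau$.

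\emph{Step 3: asymptotics.} By \eqref{tau}, $\tau_M\to0$. Since $\chi(t)\sim t/g$ near $0$ and $f=\Theta M+O(1)$, we get $\Theta M\tau_M^2/(2g)\to y_0$. As $\|\dot\xi\|$ stays bounded, $x_{\tau_M}=\xi_{\tau_M}\to x_0+y_0/2$. This proves (ii). Finally, \eqref{spike} applies to this equilibrium with $H=M$. Together with $V(I)\ge V((-\infty,M])$, it gives the lower bound in (iii).
\end{proof}

\comments The consumer cannot change her capacity instantly, so the firm can charge her initial residual demand a very high price for a short time. When $x_0<D$, part (iii) shows that requiring positive prices does not prevent this: an upper bound is needed. Under a high cap, the firm gives up half of the residual demand almost at once. By Theorem \ref{thS}, however, all bounded bands that contain $\bar p^S$ lead to the same long-run outcome.

\section{Extension to learning by doing}\label{secX}

In \cite[Section 5]{ABP} the term $-\mu\alpha_t\E[X_t]$ is added to the running costs of the consumer and the planner, under the condition $0\le\rho\mu/(2b)<\sigma^2K$. Put $K^\mu=\rho\mu/(2b\sigma^2)$.

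\begin{Proposition}
Let \eqref{H} hold and let $0\le K^\mu<K$. Theorems \ref{thP}, \ref{thS} and \ref{thM} hold in this model when the scalars $K$, $K_1$ and $K_\Theta$ are all decreased by $K^\mu$, so that $s=\sigma^2(K-K^\mu)$. The feedback matrix $N_\Theta^{-1}\KK_\Theta$ and the constants $L$ and $\Delta$ keep their original values.
\end{Proposition}

\begin{proof}
The added cost is $-(\mu/b)\ip{\dot x}{x}$, which equals $-\sigma^2K^\mu\|x\|^2$ plus a constant. By \eqref{sqC} with $x_0=0$, the quadratic part of $C$ is at least $\sigma^2K\|x\|^2$. The new quadratic part is thus at least $1-K^\mu/K$ times the old one. This preserves uniform convexity, and also the positivity of $\ip{P-p}{\Sc U}$ in the proof of Proposition \ref{propS}.

Equations \eqref{focC} and \eqref{focS} both gain the term $-2\sigma^2K^\mu\,\Sc^*\E[X]$. It cancels in their difference and is compatible with $\Pi$. In \eqref{sqC} and \eqref{sqS}, up to a constant, only the coefficient of $\|x\|^2$ changes, and it remains positive by Lemma \ref{lemK}. Identity \eqref{sqF} is unchanged. The proofs of Section \ref{secE} use $C$ only through these facts.
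\end{proof}

\section{Conclusions}\label{secC}

Under \eqref{H}, both dynamic pricing problems of \cite{ABP} can be solved. As originally posed, each has a solution only in an exceptional case. An exact Pareto price always exists once prices may depend on the weather, and a Stackelberg price always exists once prices are bounded. The asymptotic Pareto price of \cite{ABP} is the limit of a tariff that is efficient in mean at every date. The asymptotic Stackelberg price has to be corrected for the firm's cost of intermittency, and the correction can reverse the conclusion on over-investment. We have assumed that the firm commits to its tariff and that investment is reversible. Pricing without commitment and irreversible investment are not treated here.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lemOp}}

Suppose that $\Sc^*Y=0$. Let $t_1\ge0$, $A\in\Fc_{t_1}$ and $f\in C_c^1((t_1,\infty))$. The control $u=\mathbf 1_A\Ec\dot f$ belongs to $\Hh$, and $\Sc u=\mathbf 1_A\Ec f$. Hence $\ip{Y}{\mathbf 1_A\Ec f}=0$. Since $\Ec\in\Hh$, the signed measure $e^{-\rho t}Y_t\Ec_t\,dt\,d\mathbb P$ is finite. By approximation it vanishes on every set $(t_1,t_2]\times A$, and hence on the predictable $\sigma$-field. Every progressively measurable process agrees $dt\otimes d\mathbb P$-a.e.\ with a predictable one, and $\Ec>0$. Thus $Y=0$.

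Let $(\Fc^W_t)$ be the filtration of $W$. The increments of $W$ after time $t$ are independent of $\Fc_t$, so
\[
(\Pi Y)_t=\E[Y_t|\Fc^W_t]=\E[Y_t|\Fc^W_\infty].
\]
The formulas for $\Sc$ and $\Tc$ then show that $\Pi$ commutes with them, and it clearly commutes with $\E$. Being self-adjoint, $\Pi$ also commutes with $\Sc^*$ and $\Tc^*$. It fixes $\Ec$ and the constants. For a tariff $P$, independence gives $\Pi P=p$. Applying $\Pi$ to the affine equations \eqref{focC}--\eqref{focS}, we see that $\Pi\hat v(P)$ and $\Pi v^*(P)$ satisfy the respective optimality conditions for the price $p$. We conclude by uniqueness. \qed

\subsection{Proof of Lemma \ref{lemSq}}

The matrix $R_w=w\Phi+\diag(\eta,0)$ is positive definite, because $\Phi\ge0$, $\eta>0$ and $\lambda>0$. On $\R_+$, the function $y\mapsto\Ric_{N_w}(R_w+\diag(\sigma^2y,0))^{11}$ is continuous, positive at $0$ and $O(\sqrt y)$ at infinity. It therefore has a fixed point, which yields a positive definite solution of \eqref{ric}.

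Let $e_1=(1,0)^\top$ and $\zeta\in\Hh^d$. Consider a process
\[
dY_t=U_t\,dt+\sigma(Y^1_t+\zeta_t)e_1\,dW_t,\qquad Y_0\in\R^2,
\]
with $U$ square-integrable on bounded intervals and $\zeta_t\E[Y^1_t]\equiv0$. For a symmetric matrix $B$, It\^o's formula gives
\begin{equation}\label{ito}
e^{-\rho T}\E[Y_T^\top BY_T]=Y_0^\top BY_0+\E\int_0^Te^{-\rho t}\big(\mathcal D_B(Y_t,U_t)+\sigma^2B^{11}\zeta_t^2\big)dt,
\end{equation}
where $\mathcal D_B(Y,U)=2Y^\top BU-\rho Y^\top BY+\sigma^2B^{11}(Y^1)^2$. Let $B_0=\diag(K,0)$ and $B_1=\left(\begin{smallmatrix}L&L_{12}\\ L_{12}&L_{22}\end{smallmatrix}\right)$. The equations defining the constants give the algebraic identities
\begin{align}
g(U^1)^2+\eta(Y^1)^2+\mathcal D_{B_0}&=g(U^1+\kappa Y^1)^2,\label{a1}\\
U^\top N_wU+Y^\top R_wY+\mathcal D_{\KK_w}&=|N_w^{1/2}(U+N_w^{-1}\KK_wY)|^2,\label{a2}\\
h(U^2)^2+Y^\top\Phi Y+\mathcal D_{B_1}&=h^{-1}(hU^2+L_{12}Y^1+L_{22}Y^2)^2\quad\text{if }U^1=-\kappa Y^1.\label{a3}
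\end{align}
If $U\in\Hh^2$, then $Y\in\Hh^2$, so the left side of \eqref{ito} tends to $0$ along a sequence $T\to\infty$. Hence
\begin{equation}\label{ito2}
\ip{\mathcal D_B(Y,U)}{1}=-Y_0^\top BY_0-\sigma^2B^{11}\|\zeta\|^2 .
\end{equation}
Take $(Y,U,\zeta)=(\tilde Z,\tilde v,x)$, so that $Y_0=0$. Splitting the costs into means and fluctuations, and using \eqref{a1}--\eqref{ito2}, we obtain \eqref{sqC}, \eqref{sqS} and \eqref{sqF}.

It remains to check that the feedbacks which cancel the squares belong to $\Hh$. We do so both when $Y_0=0$ and when $\zeta=0$. Each feedback defines a linear stochastic differential equation. If $Y_0=0$, the mean of its solution is zero, so \eqref{ito} applies in both cases. For the feedback in \eqref{a2}, it gives
\[
\E\int_0^Te^{-\rho t}U_t^\top N_wU_t\,dt\le Y_0^\top\KK_wY_0+\sigma^2K_w\|\zeta\|^2
\]
for all $T$. The same argument applies to \eqref{a1}. In \eqref{a3} we then have $Y^1\in\Hh$ and $h\dot Y^2=-L_{22}Y^2-L_{12}Y^1$, so that $Y^2$ and $U^2$ belong to $\Hh$.

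Finally, with $\zeta=0$, \eqref{a2} and \eqref{ito2} show that $Y_0^\top\KK_wY_0$ is the minimum over $U\in\Hh^2$ of $\ip{U}{N_wU}+\ip{Y}{R_wY}$. This proves the uniqueness of $\KK_w$. \qed

\subsection{Proof of Lemma \ref{lemK}}

Start the state at $Z_0=(1,0)$ and put
\[
\mathsf A(v)=g\|u\|^2+\eta\|X\|^2,\qquad \mathsf B(v)=h\|\nu\|^2+\ip{Z}{\Phi Z}\ge0 .
\]
The previous proof, with $\zeta=0$, shows that $\min\mathsf A=K$ and that $\min(\mathsf A+w\mathsf B)=K_w$ for $w>0$. Let $v^w$ be the minimiser. It also shows that the feedback $v^0$ which cancels \eqref{a1} and \eqref{a3} has $\mathsf A(v^0)=K$ and $\mathsf B(v^0)=L$.

No control minimises $\mathsf A+w\mathsf B$ for two different values of $w\ge0$. Indeed, the difference of the two first-order conditions in $u$ would give $\Sc^*(aX+mQ)=0$. By Lemma \ref{lemOp}, the continuous process $aX+mQ$ would vanish, whereas it starts at $a>0$.

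It follows that $K_w\ge\mathsf A(v^w)>K$ for $w>0$, and that $K_1<\mathsf A(v^0)+\mathsf B(v^0)=K+L$. Moreover,
\[
K_\Theta\le\mathsf A(v^1)+\Theta\mathsf B(v^1)=\Theta K_1-\theta\mathsf A(v^1)\le\Theta K_1-\theta K,
\]
and the last inequality is strict if $\theta>0$. \qed

\subsection{Proof of Lemma \ref{lemODE}}

(i) Uniqueness follows by applying \eqref{ibp} to the difference of two solutions. Let $Y_t$ denote the integral term in \eqref{green}. By Young's convolution inequality $Y\in\Hh^d$, and $\dot Y=(\rho+\beta)Y-f/n$. The solution of $\dot\xi=-\beta\xi+Y$ is thus a path with $\ddot\xi\in\Hh^d$, and differentiation gives $n\Lc\xi+r\xi=f$. If $f$ is bounded, then $|Y|\le\sup|f|/(n(\rho+\beta))$, and the bounds follow. If $f_t\to0$, then $Y_t\to0$. The same holds if $\int_0^\infty f^2dt<\infty$, by the Cauchy-Schwarz inequality. In both cases $\xi$ and $\dot\xi$ tend to $0$.

(ii) The functional is uniformly convex in $\dot z$, and by \eqref{ibp} its first-order condition is \eqref{euler}. The constant $\bar z$ solves \eqref{euler}. For $e=z-\bar z$ the system reads $N\Lc e+(\Phi+\diag(r,0))e=0$. By the equation for $\Lambda$, this holds whenever $\dot e=-N^{-1}\Lambda e$. The matrix $N^{-1}\Lambda$ is similar to the positive definite matrix $N^{-1/2}\Lambda N^{-1/2}$, which gives the exponential convergence. \qed

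\small
\begin{thebibliography}{99}

\bibitem{ABP} R.~A\"id, M.~Basei, H.~Pham. A McKean-Vlasov approach to distributed electricity generation development. {\em Mathematical Methods of Operations Research}, 91:269--310, 2020. arXiv:1705.01302.

\bibitem{ABBC} C.~Alasseur, M.~Basei, C.~Bertucci, A.~Cecchin. A mean field model for the development of renewable capacities. {\em Mathematics and Financial Economics}, 17:695--719, 2023.

\bibitem{AC} S.~Ambec, C.~Crampes. Electricity provision with intermittent sources of energy. {\em Resource and Energy Economics}, 34(3):319--336, 2012.

\bibitem{BP} M.~Basei, H.~Pham. A weak martingale approach to linear-quadratic McKean-Vlasov stochastic control problems. {\em Journal of Optimization Theory and Applications}, 181:347--382, 2019.

\bibitem{BDL} M.~Bichuch, G.~Dayanikli, M.~Lauri\`ere. A Stackelberg mean field game for green regulator with a large number of prosumers. {\em American Control Conference}, 2025.

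\bibitem{CW} L.~Campi, Z.~Wu. Mean field games for renewable energy development. arXiv:2603.23156, 2026.

\bibitem{Ch} C.~Chamley. Optimal taxation of capital income in general equilibrium with infinite lives. {\em Econometrica}, 54(3):607--622, 1986.

\bibitem{GT} V.~Y.~Glizer, V.~Turetsky. One class of Stackelberg linear-quadratic differential games with cheap control of a leader: asymptotic analysis of open-loop solution. {\em Axioms}, 13:801, 2024.

\bibitem{LP} R.~E.~Lucas, E.~C.~Prescott. Investment under uncertainty. {\em Econometrica}, 39(5):659--681, 1971.

\bibitem{SW} L.~Straub, I.~Werning. Positive long-run capital taxation: Chamley-Judd revisited. {\em American Economic Review}, 110(1):86--119, 2020.

\bibitem{YXW} Y.~Yang, J.~Xiong, Z.~Wang. Stochastic mean-field LQ Stackelberg differential games with random coefficients: theory and a deep FBSDE Picard solver. arXiv:2605.12950, 2026.

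\bibitem{Yong02} J.~Yong. A leader-follower stochastic linear quadratic differential game. {\em SIAM Journal on Control and Optimization}, 41(4):1015--1041, 2002.

\bibitem{Yong13} J.~Yong. Linear-quadratic optimal control problems for mean-field stochastic differential equations. {\em SIAM Journal on Control and Optimization}, 51(4):2809--2838, 2013.

\bibitem{ZF} G.~Zames, P.~L.~Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. {\em SIAM Journal on Control}, 6(1):89--108, 1968.

\end{thebibliography}

\end{document}
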